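# The strong CHIP and finite dimensional perturbations for best approximation in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hilbert space, the strong conical hull intersection property (CHIP) allows $m$ linear constraints to be removed from a best approximation problem: it suffices to perturb the approximated point within a fixed subspace of dimension at most $m$. We determine how far this principle extends. Let $X$ be an infinite dimensional, reflexive, strictly convex real Banach space. Let $k\le\infty$ be the least codimension of a Hilbert subspace whose orthogonal operators extend to isometries of $X$ by the identity on a fixed complement. We show that the perturbations need $m+k$ dimensions, already for the unit ball and $m$ generic homogeneous equations. If $X$ is also smooth and $k$ is finite, then $m+k$ dimensions suffice for every system with the strong CHIP. Thus $m$ dimensions suffice only in Hilbert spaces. For uniformly convex and uniformly smooth $X$, we also show that an approximate form of the principle holds for all systems satisfying a Slater type condition if and only if $X$ has Kalton's property (L). For $1<p<\infty$, $p\ne2$, the approximate form holds in $\ell_p$ while the exact form fails, and both fail in $L_p[0,1]$.

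**Key words.** Strong conical hull intersection property – constrained approximation – perturbation property – isometric reflection – property (L)

*Mathematics Subject Classification:* 41A65, 41A29, 46B20, 90C25

## 1. Introduction

We study the constrained best approximation problem

$$(BA_x)\qquad \min\{\|x-y\| \mid y\in C,\ Ay-b\in S\}$$

in a reflexive, strictly convex Banach space $X$. Here $C\subset X$ is closed and convex, $A:X\to\mathbb R^m$ is linear and continuous, $b\in\mathbb R^m$, and $S$ is a polyhedral convex cone. The feasible set $K:=C\cap A^{-1}(b+S)$ is assumed non-empty, and $P_K(x)$ denotes the solution.

Jeyakumar [9] proved that the strong CHIP of $\{C,A^{-1}(b+S)\}$ characterizes strong duality for solvable convex programs with these constraints. His optimality and duality theorems hold in Banach spaces. His last theorem [9, Theorem 4.2] is restricted to Hilbert spaces, and it gives, under the strong CHIP,

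$$P_K(x)=P_C(x+A^T\lambda)\quad\text{for some }\lambda\in S^+. \tag{1.1}$$

So, for every $x$, the problem reduces to projections onto $C$ and a search in one fixed subspace of dimension at most $m$. We ask how much of this reduction survives outside Hilbert spaces. We allow any finite dimensional subspace $E$ such that each $x$ satisfies $P_K(x)=P_C(x+e)$ for some $e\in E$. The subspace may depend on $C,A,b,S$, and $e$ may depend on $x$ in any way.

For infinite dimensional $X$, the answer is given by the least codimension $k(X)$ of a well-embedded Hilbert subspace (Definition 2.1). We prove that, for the unit ball and generic $A$, the dimension of $E$ is at least $m+k(X)$. In particular, no $E$ exists if $k(X)=\infty$. If $X$ is smooth and $k(X)$ is finite, an extension of (1.1) attains the bound for all systems with the strong CHIP. We then allow an arbitrarily small error, uniformly on bounded sets. For uniformly convex and uniformly smooth spaces, and under a Slater type condition, we show that this weaker reduction is characterized by property (L) of Kalton [10].

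Formulas of the type (1.1) were developed by Chui, Deutsch and Ward [2] and were tied to the strong CHIP by Deutsch, Li and Ward [6, 7]. The closest work in Banach spaces is that of Li and Ng [11], who characterize constrained best approximations by means of the duality map and obtain the perturbation form in Hilbert spaces. For minimum norm problems in $L_p$, see also [13]. In those characterizations the multiplier term is added in the dual space, which does not settle whether $P_K$ can be recovered from $P_C$. We know of no earlier lower bound on the dimension of $E$. Our proof borrows Flanders' argument for spaces of linear maps of bounded rank [8] and standard facts on isometric reflections [14, 15]. One step is a version, for affine sections, of the classical fact that a symmetric semi-inner product comes from an inner product (see [1]).

Section 2 contains notation and the facts on reflections. Section 3 proves the matching upper and lower bounds. Section 4 treats approximate perturbation.

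## 2. Preliminaries

Throughout, $X$ is an **infinite dimensional, reflexive, strictly convex real Banach space** with closed unit ball $B$. The open unit ball and the unit sphere of $X^*$ are $U$ and $\Sigma$. For $x_0\in C$, the normal cone is
$$(C-x_0)^o=\{z\in X^*\mid\langle z,y-x_0\rangle\le0\ \ \forall y\in C\},$$
and $S^+$ is the dual cone of $S$. The standard facts below can be found in [3, 12, 16].

For $z\in X^*\setminus\{0\}$, let $G(z)$ be the unique unit vector of $X$ with $\langle z,G(z)\rangle=\|z\|$. The map $G$ is the Gâteaux derivative of the dual norm. It is odd and norm-to-weak continuous. So the dual norm is $C^1$ away from $0$ on each finite dimensional subspace. By uniqueness,

$$z,z'\in\Sigma\ \text{ and }\ \tfrac12(z+z')\in\Sigma\quad\Longrightarrow\quad G(z)=G(z'). \tag{2.1}$$

If $X$ is smooth, the duality map $J:X\to X^*$ is a strictly monotone bijection with $J^{-1}z=\|z\|G(z)$ for $z\neq0$. In this case, for $x_0\in C$, we have $x_0=P_C(x)$ if and only if $J(x-x_0)\in(C-x_0)^o$.

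We call $(C,A,b,S)$, as in Section 1, a *system with $m$ constraints*. It has the *strong CHIP* if
$$(K-x_0)^o=(C-x_0)^o+(A^{-1}(b+S)-x_0)^o\qquad\forall x_0\in K.$$
The last cone is $\{-A^T\lambda\mid\lambda\in S^+,\ \lambda^T(Ax_0-b)=0\}$; see [9, Section 4]. Hence, if $X$ is smooth, the strong CHIP holds and $x_0=P_K(x)$, then there is $\lambda$ with

$$\lambda\in S^+,\qquad \lambda^T(Ax_0-b)=0,\qquad J(x-x_0)+A^T\lambda\in(C-x_0)^o. \tag{2.2}$$

The strong CHIP follows from the Slater type condition

$$b\in\operatorname{int}(A(C)-S). \tag{2.3}$$

The *ball system* of a surjective $A=(a_1,\dots,a_m)\in(X^*)^m$ is $(B,A,0,\{0\})$. It satisfies (2.3), its feasible set is $K=B\cap\ker A$, and $P_B(x)=x/\max\{1,\|x\|\}$. If $z\notin A^T(\mathbb R^m)$ and $y$ maximizes $z$ over $K$, then

$$P_K\big(y+G(z+a)\big)=y\qquad\forall a\in A^T(\mathbb R^m). \tag{2.4}$$

Indeed, $\langle z+a,\,y+G(z+a)-y'\rangle\ge\|z+a\|$ for each $y'\in K$.

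The following notion goes back to Rosenthal [14].

**Definition 2.1.** *A closed subspace $H$ of a Banach space $Z$ is a well-embedded Hilbert subspace if its norm is Hilbertian and $Z=F\oplus H$ for a closed subspace $F$ such that*
$$\|f+h\|=\|f+h'\|\quad\text{whenever } f\in F,\ h,h'\in H,\ \|h\|=\|h'\|.$$
*We write $k(Z)$ for the least codimension of such an $H$, with $k(Z)=\infty$ if none has finite codimension.*

Thus $k(Z)=0$ means that $Z$ is a Hilbert space. Let $X=F\oplus H$ be as in the definition. Then $I\oplus\Theta$ is an isometry for each orthogonal operator $\Theta$ on $H$. Taking $\Theta=-I$ shows that the projection onto $H$ is contractive. Define $Q:X^*\to H$ by
$$(Qz\,|\,h)=\langle z,h\rangle\qquad\forall h\in H.$$
Then $Q$ maps $F^\perp$ isometrically onto $H$, and

$$G(w)=Qw/\|w\|\qquad\forall w\in F^\perp\setminus\{0\}. \tag{2.5}$$

The adjoints of the maps $I\oplus\Theta$ show that $F^\perp$ is well-embedded in $X^*=H^\perp\oplus F^\perp$. The same argument applies starting from $X^*$, and so $k(X^*)=k(X)$.

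A vector $w\in X^*$ is a *reflection vector* if $s_wz:=z-2\langle z,v\rangle w$ is an isometry for some $v\in X$ with $\langle w,v\rangle=1$. In that case $\|v\|\|w\|\le1$, so $v=G(w)/\|w\|$. Let $\mathcal R$ consist of $0$ and the reflection vectors. It is invariant under scalar multiplication and under surjective linear isometries. It is closed, by the continuity of $G$. The next lemma is in substance known (compare [15, Theorem 1 and Corollary 1.4]).

**Lemma 2.1.** *(1) A closed subspace $W$ of $X^*$ is a well-embedded Hilbert subspace if and only if $W\subset\mathcal R$.*

*(2) If $k(X)<\infty$, then a well-embedded Hilbert subspace of $X^*$ of codimension $k(X)$ contains every other one of finite codimension.*

*Proof.* Suppose first that a two dimensional subspace $L$ contains infinitely many pairwise non-parallel reflection vectors. Their reflections preserve $L$. For an inner product invariant under the isometry group of $L$, they generate an infinite subgroup of $O(2)$, whose orbits are dense in circles. Hence $L$ is Euclidean and $L\subset\mathcal R$.

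(1) Necessity is clear. If $W\subset\mathcal R$, then each plane in $W$ is Euclidean, so $W$ is a Hilbert space. Let $F$ be the fixed space of the group generated by the $s_w$, $w\in W\setminus\{0\}$. Clearly $F\cap W=\{0\}$. The group acts isometrically on each affine Hilbert space $z+W$, and it fixes the circumcentre of the bounded orbit of $z$. Thus $X^*=F\oplus W$. If $h\ne h'$ in $W$ have equal norms, then $s_{h-h'}(f+h)=f+h'$ for $f\in F$.

(2) Let $X^*=F\oplus H$ be as in Definition 2.1 with $\dim F=k(X)$. Let $W\subset\mathcal R$ be a subspace of finite codimension, and suppose that $f+h\in W$ with $0\ne f\in F$ and $h\in H$. Choose $0\ne u\in H\cap W$. Applying the maps $I\oplus\Theta$ to the vectors $f+h+tu\in\mathcal R$, we see that $f+tu\in\mathcal R$ for all large $t$. So $\operatorname{span}\{f,u\}\subset\mathcal R$. Applying these maps again gives $\mathbb Rf+H\subset\mathcal R$. By (1), this contradicts the minimality of $\dim F$. □

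## 3. Strong CHIP and Perturbation Spaces

We first extend (1.1) to smooth spaces with $k(X)<\infty$, and then prove that the extension cannot be improved.

**Definition 3.1.** *A perturbation space of the system $(C,A,b,S)$ is a finite dimensional subspace $E$ of $X$ such that, for each $x\in X$, there is $e\in E$ with $P_K(x)=P_C(x+e)$.*

**Theorem 3.1.** *Let $X$ be smooth, and let $X=F\oplus H$ be as in Definition 2.1 with $\dim F=k(X)<\infty$. Assume that $(C,A,b,S)$ has the strong CHIP. Then, for each $x\in X$ and $x_0=P_K(x)$, there are $f\in F$ and $\lambda\in S^+$ such that*
$$x_0=P_C(x+QA^T\lambda+f)\quad\text{and}\quad\lambda^T(Ax_0-b)=0.$$
*In particular, $F+QA^T(\mathbb R^m)$ is a perturbation space of dimension at most $m+k(X)$.*

*Proof.* Let $v\in X$ have component $v_H$ in $H$. We claim that $QJv=\alpha v_H$ for some $\alpha>0$. Since $I\oplus\Theta$ is an isometry, $QJ(I\oplus\Theta)v=\Theta QJv$. So $QJv$ is fixed by each $\Theta$ that fixes $v_H$, and it is therefore a multiple $\alpha v_H$. If $v_H=0$, take $\alpha=1$. Otherwise, with $v'=v-2v_H$, strict monotonicity gives
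$$0<\langle Jv-Jv',v-v'\rangle=4\alpha\|v_H\|^2.$$

Now let $u=x-x_0$, let $\mu$ be a multiplier as in (2.2), and put $v=J^{-1}(Ju+A^T\mu)$. By the claim, $\beta v_H=\alpha u_H+QA^T\mu$ for some $\alpha,\beta>0$. With $\lambda=\mu/\alpha$, this gives
$$x_0+(\beta/\alpha)v=x+QA^T\lambda+f$$
for some $f\in F$. As $Jv\in(C-x_0)^o$, the projection of this point onto $C$ is $x_0$. □

The lower bound does not require smoothness. For $a\in X^*$, put
$$\varphi_a(z):=\langle a,G(z)\rangle\qquad(z\in\Sigma).$$

**Definition 3.2.** *A closed subspace $W$ of finite codimension in $X^*$ is $a$-admissible if $\varphi_a(z)=\varphi_a(z')$ whenever $z,z'\in\Sigma$ and $z-z'\in W$.*

By (2.1), only pairs whose midpoint lies in $U$ need to be checked.

**Proposition 3.1.** *If $E$ is a perturbation space of the ball system of $A$, then $E^\perp$ is $a$-admissible for each $a\in A^T(\mathbb R^m)$.*

*Proof.* Put $W=E^\perp$. Let $z\notin A^T(\mathbb R^m)$, let $y$ be as in (2.4), and let $t\in\mathbb R$. There is $e\in E$ with $P_B(y+G(z+ta)+e)=y$. Hence $G(z+ta)\in\mathbb Ry+E$. It follows that, for $w,w'\in W$,

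$$\langle w,G(z)\rangle\langle w',G(z+ta)\rangle=\langle w',G(z)\rangle\langle w,G(z+ta)\rangle. \tag{3.1}$$

By continuity, (3.1) holds whenever $z\ne0$ and $z+ta\ne0$.

Let $z,z'\in\Sigma$ satisfy $z-z'\in W$ and $c:=(z+z')/2\in U$. Choose an affine plane $\Pi\subset z+W$ containing $z$ and $z'$. At each point $\zeta$ of the closed convex curve $\Pi\cap\Sigma$, we have $\langle\zeta-c,G(\zeta)\rangle\ge1-\|c\|>0$. So the curve is $C^1$.

Let $\gamma$ be a $C^1$ arc in this curve from $z$ to $z'$. Then $\langle\gamma',G(\gamma)\rangle=0$. For $|t|\|a\|<1$, (3.1) at the point $\gamma$, with $w=\gamma-c$ and $w'=\gamma'$, gives $\langle\gamma',G(\gamma+ta)\rangle=0$. Thus $\|z+ta\|=\|z'+ta\|$. Differentiating at $t=0$, we get $\varphi_a(z)=\varphi_a(z')$. □

We next extend $\varphi_a$ to the ball. Suppose that an $a$-admissible subspace $W$ exists, and define
$$\Phi_a(y):=\varphi_a(z)\quad\text{for } y\in U\cup\Sigma\ \text{ and any } z\in\Sigma\cap(y+W).$$
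A finite intersection of subspaces of finite codimension is non-zero. Hence $\Phi_a$ does not depend on $W$. For the same reason, it is linear in $a$ on the linear space of those $a$ for which it is defined. Also $|\Phi_a|\le\|a\|$.

The function $\Phi_a$ is continuous. On $U$, fix $0\ne w\in W$ and take $z=y+t(y)w$, where the positive root $t(y)$ of $\|y+tw\|=1$ is continuous in $y$. If $y_n\to z\in\Sigma$, choose $0\ne w\in W$ with $\langle w,G(z)\rangle=0$, and choose $t_n$ with $y_n+t_nw\in\Sigma$. The $t_n$ are bounded, and each cluster point $z+tw\in\Sigma$ satisfies $\langle z+tw,G(z)\rangle=1$. So $G(z+tw)=G(z)$, and $\Phi_a(y_n)\to\varphi_a(z)$.

Let $W_a$ be the set of $w$ such that $\Phi_a$ is constant on each segment in $U$ parallel to $w$. Constancy on segments is a local property, so $W_a$ is a subspace. It contains every $a$-admissible subspace, and hence it is closed and of finite codimension. By the continuity of $\Phi_a$, it is itself $a$-admissible. Comparing the values of $\varphi_a$ at $\pm w/\|w\|$ gives

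$$\langle a,G(w)\rangle=0\qquad\forall w\in W_a\setminus\{0\}. \tag{3.2}$$

Put $r(a):=\operatorname{codim}W_a$, and put $r(a):=\infty$ if there is no $a$-admissible subspace. Then $r(ta)\le r(a)$ and $r(a+a')\le r(a)+r(a')$.

**Proposition 3.2.** *For each integer $N$, the set $\{a\mid r(a)\le N\}$ is closed. Moreover, either $r$ is bounded on $X^*$, or $\{a\mid r(a)<\infty\}$ is of the first category.*

*Proof.* Let $a_n\to a$ with $r(a_n)\le N$. Write $W_{a_n}=E_n^\perp$, where $E_n\subset X$ and $\dim E_n\le N$. Let $e_{n,1},\dots,e_{n,N}$ be an Auerbach basis of $E_n$, padded with zeros. Passing to a subsequence, we may assume that $e_{n,i}\to e_i$ weakly. Put $W=\{e_1,\dots,e_N\}^\perp$. For $w\in W$,
$$d(w,W_{a_n})=\max_{e\in B\cap E_n}\langle w,e\rangle\le\sum_i|\langle w,e_{n,i}\rangle|\to0.$$

Let $z,z'\in\Sigma$ have midpoint $c\in U$, with $w=z-z'\in W$. Choose $w_n\in W_{a_n}$ with $w_n\to w$. The line $c+\mathbb Rw_n$ meets $\Sigma$ in points $z_n\to z$ and $z_n'\to z'$. Passing to the limit in $\langle a_n,G(z_n)\rangle=\langle a_n,G(z_n')\rangle$ shows that $W$ is $a$-admissible. So $r(a)\le N$.

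If $\{r<\infty\}$ is of the second category, then some set $\{r\le N\}$ has an interior point $a_0$. For each $a$ and small $t\ne0$, we get $r(a)\le r(a_0+ta)+r(a_0)\le2N$. □

We now apply the rank argument of Flanders [8] to the derivatives of the functions $\Phi_a$.

**Proposition 3.3.** *Assume that $r$ is bounded, with maximum $N$. Then $\mathcal O:=\{a\mid r(a)=N\}$ is open and dense. If $a\in\mathcal O$ and $a'\in X^*$, then $\Phi_{a'}$ is affine on each segment in $U$ parallel to a vector of $W_a$.*

*Proof.* The set $\mathcal O$ is open by Proposition 3.2. For a finite dimensional subspace $V\subset X^*$ and $c\in X^*$, let
$$T_c:V\to\mathcal D'(U\cap V),\qquad T_cv:=\partial_v\big(\Phi_c|_{U\cap V}\big),$$
where the derivative is taken in the sense of distributions. The expression $T_cv$ is linear in $c$ and in $v$. It vanishes exactly when $\Phi_c$ is constant on the segments in $U\cap V$ parallel to $v$. In particular, $\operatorname{rank}T_c\le r(c)\le N$.

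Fix $a\in\mathcal O$ and a complement $M$ of $W_a$, with basis $v_1,\dots,v_N$. As $V\supset M$ grows, the subspaces $M\cap\ker T_a$ decrease, and their intersection is $M\cap W_a=\{0\}$. So $T_a$ is injective on $M$ for all sufficiently large $V$. For such $V$ and any $a'$, the map $T_{a'}+tT_a$ is injective on $M$ for all but finitely many $t$. For these $t$ we have $a'+ta\in\mathcal O$, which proves density.

Now take a segment in $U$ parallel to $w\in W_a$, and enlarge $V$ to contain it and $w$. Suppose that $T_{a'}w\notin T_a(M)$. Then $T_av_1,\dots,T_av_N,T_{a'}w$ are linearly independent. For small $t\ne0$, so are
$$T_{a+ta'}v_1,\ \dots,\ T_{a+ta'}v_N,\ T_{a+ta'}w=tT_{a'}w.$$
This contradicts the rank bound. Hence $\partial_w\Phi_{a'}=\partial_v\Phi_a$ on $U\cap V$ for some $v\in M$, and
$$\partial_w^2\Phi_{a'}=\partial_v\partial_w\Phi_a=0.$$
Since $\Phi_{a'}$ is continuous, it is affine on the segment. □

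**Proposition 3.4.** *If $r$ is bounded and $a\in\mathcal O$, then $W_a$ is a well-embedded Hilbert subspace of $X^*$.*

*Proof.* We first show that

$$\langle z',G(z)\rangle=\langle z,G(z')\rangle\quad\text{whenever } z,z'\in\Sigma,\ z-z'\in W_a. \tag{3.3}$$

By (2.1), we may assume that the midpoint $c$ lies in $U$. Let $\Pi\subset z+W_a$ be an affine plane containing $z$ and $z'$. By Proposition 3.3, the function $\beta(y,y'):=1-\Phi_{y'}(y)$ on $(\Pi\cap U)\times\Pi$ extends to a function on $\Pi\times\Pi$ that is affine in each variable. By continuity,
$$\beta(y,y')=1-\langle y',G(y)\rangle\ge0\qquad\forall y,y'\in\Pi\cap\Sigma.$$

The polynomial $y\mapsto\beta(y,y)$ has degree at most two. It is positive at $c$, and on each line through $c$ it vanishes at the two points of $\Sigma$. So its quadratic part is negative definite, and $\Pi\cap\Sigma$ is an ellipse. Parametrize it as $y(\theta)=y_0+v_1\cos\theta+v_2\sin\theta$.

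In each variable, $\beta(y(\theta),y(\eta))$ is a non-negative trigonometric polynomial of degree at most one, which vanishes at $\theta=\eta$. Therefore
$$\beta(y(\theta),y(\eta))=\mu(\theta)\big(1-\cos(\theta-\eta)\big)=\nu(\eta)\big(1-\cos(\theta-\eta)\big)$$
for some functions $\mu$ and $\nu$. Then $\mu(\theta)=\nu(\eta)$ for $\theta\not\equiv\eta \pmod{2\pi}$, so both are the same constant. Thus $\beta$ is symmetric on the ellipse, which is (3.3).

Fix a unit vector $w\in W_a$. For $y\in X^*$, put $p(t)=\|y+tw\|$. For $s>\min p$, the equation $p(t)=s$ has two roots $t_-(s)<t_+(s)$, and $t_\pm'(s)=1/p'(t_\pm)$. With $z_\pm=(y+t_\pm w)/s$, (3.3) gives
$$\langle z_+-z_-,\,G(z_+)+G(z_-)\rangle=0,$$
that is, $p'(t_+)=-p'(t_-)$. Hence $\tau(y):=(t_+(s)+t_-(s))/2$ does not depend on $s$, and $p$ is symmetric about $\tau(y)$.

Clearly $\tau(\varepsilon y)=\varepsilon\tau(y)$ for $\varepsilon>0$. By the implicit function theorem, the roots of $\|\varepsilon y+tw\|=1$ are
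$$t=\pm1-\varepsilon\langle y,G(w)\rangle+o(\varepsilon).$$
So $\tau(y)=-\langle y,G(w)\rangle$. The equality $p(2\tau(y))=p(0)$ now reads $\|y-2\langle y,G(w)\rangle w\|=\|y\|$. Thus $W_a\subset\mathcal R$, and Lemma 2.1 applies. □

We can now prove the lower bound.

**Theorem 3.2.** *Let $m\ge1$.*

*(1) If $k(X)=\infty$, then for all $A$ in a residual subset of $(X^*)^m$ the ball system of $A$ has no perturbation space.*

*(2) Let $X=F\oplus H$ be as in Definition 2.1 with $\dim F=k(X)<\infty$. Then, for all $A$ in a dense open subset of $(X^*)^m$, the subspace $F+QA^T(\mathbb R^m)$ has dimension $m+k(X)$ and is contained in every perturbation space of the ball system of $A$.*

*Proof.* (1) If $r$ were bounded, Proposition 3.4 would give $k(X)=k(X^*)<\infty$. So, by Proposition 3.2, the surjective $A$ with $r(a_1)=\infty$ form a residual set. By Proposition 3.1, their ball systems have no perturbation space.

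(2) For $a\in X^*$, put $E_a=F+\mathbb RQa$. Since $\langle w,Qa\rangle=\langle a,Qw\rangle$, (2.5) shows that

$$E_a^\perp=\{0\}\cup\{w\in F^\perp\setminus\{0\}\mid\langle a,G(w)\rangle=0\}. \tag{3.4}$$

Let $z,z'\in\Sigma$ have midpoint in $U$, with $w=z-z'\in E_a^\perp$. The isometry $s_w$ fixes $a$ and reverses the line $z+\mathbb Rw$, so it exchanges $z$ and $z'$. Hence $\|z+ta\|=\|z'+ta\|$ for all $t$, and $\varphi_a(z)=\varphi_a(z')$. Thus $E_a^\perp$ is $a$-admissible, and $r$ is bounded.

Let $a\in\mathcal O$. By Proposition 3.4 and Lemma 2.1(2), $W_a\subset F^\perp$. Then (3.2) and (3.4) give $W_a\subset E_a^\perp$.

Consider the $A$ for which $a_1,\dots,a_m\in\mathcal O$ and $Qa_1,\dots,Qa_m$ are linearly independent. They form a dense open set, because $Q$ maps onto the infinite dimensional space $H$. If $E$ is a perturbation space for such an $A$, then Proposition 3.1 gives $E^\perp\subset W_{a_i}\subset E_{a_i}^\perp$ for each $i$. Hence $E\supset F+\operatorname{span}\{Qa_1,\dots,Qa_m\}$. □

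**Theorem 3.3.** *Let $X$ be smooth, and let $m\ge1$ and $d\ge0$ be integers. Then (1)–(3) below are equivalent.*

*(1) Each system with $m$ constraints and the strong CHIP has a perturbation space of dimension at most $d$.*

*(2) Each ball system with $m$ constraints has a perturbation space of dimension at most $d$.*

*(3) $m+k(X)\le d$.*

*Without the bound on the dimension, each of (1) and (2) is equivalent to $k(X)<\infty$.*

*Proof.* In both versions, (1) implies (2) because ball systems have the strong CHIP. Theorem 3.2 gives the condition on $k(X)$ from (2), and Theorem 3.1 gives (1) from that condition. □

In particular, the natural candidate $P_K(x)=P_C(x+J^{-1}A^T\lambda)$ fails, already for $m=1$, in every non-Hilbert space covered by Theorem 3.3. The next two examples show that each value of $k(X)$ occurs.

*Example 3.1.* Let $1<p<\infty$, $p\ne2$, and let $X=\ell_p^k\oplus_p\ell_2$. The second summand is well-embedded. A subspace of codimension less than $k$ meets both summands non-trivially, so it contains an isometric copy of $\ell_p^2$ and is not Hilbertian. Hence $k(X)=k$, and the optimal dimension is $m+k$.

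*Example 3.2.* Let $X=\ell_p$, where $1<p<\infty$, $p\ne2$ and $1/p+1/q=1$. Let $a\in\ell_q$ have infinite support, for instance $a=(2^{-i})_i$. We show that the ball system of $a$ has no perturbation space, so that $k(\ell_p)=\infty$.

Otherwise $r(a)<\infty$. With $\psi(t)=|t|^{q-1}\operatorname{sgn}t$, we have $\varphi_a(z)=\sum_ia_i\psi(z_i)$. This sum is weakly sequentially continuous, and each $y\in U$ is a weak limit of points of $\Sigma\cap(y+W_a)$. So $\Phi_a(y)=\sum_ia_i\psi(y_i)$.

Let $w\in W_a$ and $a_i\ne0$. Varying only the $i$-th coordinate of $y$ in $\Phi_a(y+tw)=\Phi_a(y)$ gives $\psi(s+tw_i)=\psi(s)+\psi(tw_i)$ for small $s$ and $t$. As $q\ne2$, this forces $w_i=0$. Thus $W_a$ has infinite codimension, a contradiction.

## 4. Necessary and Sufficient Conditions for Approximate Perturbation

We now ask whether the lower bound can be avoided by accepting a small error.

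**Definition 4.1.** *A system has the approximate perturbation property if, for each bounded set $D\subset X$ and each $\varepsilon>0$, there is a finite dimensional subspace $E$ such that*
$$\inf_{e\in E}\|P_K(x)-P_C(x+e)\|<\varepsilon\qquad\forall x\in D.$$

A Banach space $Z$ has *property (L)* [10] if $\|z+w_n\|-\|z+w_n'\|\to0$ whenever $z\in Z$ and $(w_n)$, $(w_n')$ are weakly null sequences with $\|w_n\|-\|w_n'\|\to0$. The following duality lemma uses a standard argument; compare [4, Proposition 2.3].

**Lemma 4.1.** *Let $Z$ be reflexive with property (L). If $(y_n)\subset Z^*$ is weakly null and $\|y_n\|\to\sigma>0$, then along a subsequence there are weakly null unit vectors $v_n\in Z$ with $\langle y_n,v_n\rangle\to\sigma$. Moreover, $Z^*$ has property (L).*

*Proof.* Along a subsequence, write unit vectors norming $y_n$ as $g+v_n$, with $(v_n)$ weakly null. By (L), $\|g-v_n\|\to1$, and so $\limsup\|v_n\|\le1$. Since $\langle y_n,v_n\rangle\to\sigma$, we get $\|v_n\|\to1$. Normalizing proves the first assertion.

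Let $y\in Z^*$, and let $(y_n)$, $(y_n')$ be weakly null with norms tending to $\sigma>0$. Along a subsequence, take $v_n$ as above and unit vectors $g'+u_n$ norming $y+y_n'$, with $(u_n)$ weakly null. By (L), the norm of $g'+\|u_n\|v_n$ tends to $1$. Hence
$$\|y+y_n\|\ge\langle y,g'\rangle+\sigma\|u_n\|-o(1)\ge\|y+y_n'\|-o(1).$$
This applies within every subsequence and with the two sequences exchanged. The case $\sigma=0$ is trivial, so $Z^*$ has (L). □

**Proposition 4.1.** *Let $0\ne a\in X^*$, and assume that the ball system of $a$ has the approximate perturbation property. Then $\|a+w_n\|-\|a+w_n'\|\to0$ for all weakly null $(w_n)$, $(w_n')$ in $X^*$ with $\|w_n\|-\|w_n'\|\to0$.*

*Proof.* Passing to subsequences and rescaling $a$, we may assume that $w_n,w_n'\in\Sigma$. We may also assume that
$$\|(1-t)w_n+tw_n'\|\ge1/4\qquad\forall t\in[0,1].$$
To see this, choose $v_n=w_{j_n}$, with $j_n\ge n$ so large that $|\langle v_n,G(w_n)\rangle|$ and $|\langle v_n,G(w_n')\rangle|$ are at most $1/12$. Then $\|(1-t)w_n+tv_n\|\ge\max\{11/12-t,\,2t-1\}\ge1/4$, and likewise for $w_n'$. It suffices to compare each of the two sequences with $(v_n)$.

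Let $\gamma_n(t)$ be the normalization of $(1-t)w_n+tw_n'$. Both $\gamma_n(t)$ and $\gamma_n'(t)$ are combinations of $w_n$ and $w_n'$ with uniformly bounded coefficients. In particular, $a+\gamma_n$ does not vanish for large $n$. By the mean value theorem, there are weakly null sequences $z_n=\gamma_n(t_n)$ and $d_n=\gamma_n'(t_n)$ such that

$$\|a+w_n'\|-\|a+w_n\|=\langle d_n,G(z_n+a)\rangle,\qquad\langle d_n,G(z_n)\rangle=0. \tag{4.1}$$

Let $y_n$ maximize $z_n$ over $K=B\cap\ker a$, and put $c_n=\langle z_n,y_n\rangle=d(z_n,\mathbb Ra)$. As $(z_n)$ has no norm convergent subsequence, $c:=\liminf c_n>0$. The functionals
$$\omega_n:=c_nd_n-\langle d_n,y_n\rangle z_n$$
are weakly null, and $\langle\omega_n,y_n\rangle=0$. We claim that

$$x_n\in2B\ \text{ and }\ P_K(x_n)=y_n\quad\Longrightarrow\quad\langle\omega_n,x_n\rangle\to0. \tag{4.2}$$

Let $0<\varepsilon<c/2$, and take $E$ as in Definition 4.1 for $D=2B$. There are $e_n\in E$ such that
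$$x_n+e_n=\rho_n(y_n+\delta_n),\qquad\rho_n=\max\{1,\|x_n+e_n\|\},\qquad\|\delta_n\|<\varepsilon.$$
We have $\|e_n\|\le\rho_n+2$ and $\|z_n|_E\|\to0$. Applying $z_n$ gives $\rho_n(c_n-\varepsilon)\le2+o(1)(\rho_n+2)$. So $\limsup\rho_n\le4/c$, and $(e_n)$ is bounded. Applying $\omega_n$ now gives
$$\limsup|\langle\omega_n,x_n\rangle|\le(4\varepsilon/c)\sup_n\|\omega_n\|.$$
Letting $\varepsilon\to0$ proves (4.2).

By (2.4), we may apply (4.2) to $x_n=y_n+G(z_n)$. This gives $\langle d_n,y_n\rangle\to0$. Applying it next to $x_n=y_n+G(z_n+a)$ gives $c_n\langle d_n,G(z_n+a)\rangle\to0$. The conclusion follows from (4.1). □

For the converse, let $X$ be uniformly convex and uniformly smooth. Then $J$, $J^{-1}$ and $P_C$ are uniformly continuous on bounded sets (see [3, 5]).

**Lemma 4.2.** *Let $X$ be uniformly convex and uniformly smooth, with property (L). Let $(z_n)$ and $(z_n')$ be bounded in $X^*$, with $(z_n'-z_n)$ norm convergent. Then, for some $s>0$, the sequence $(sJ^{-1}z_n'-J^{-1}z_n)$ has a norm convergent subsequence.*

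*Proof.* By passing to a subsequence and using the uniform continuity of $J^{-1}$, we may assume that $z_n=z+w_n$ and $z_n'=z'+w_n$, where $(w_n)$ is weakly null and $\|w_n\|\to\rho$. If $\rho=0$, take $s=1$.

Let $\rho>0$. Along a subsequence, $J^{-1}z_n=x+y_n$, where $(y_n)$ is weakly null and $\|y_n\|\to\sigma$. The continuity of $J$ gives $\sigma>0$. By Lemma 4.1, $X^*$ has (L), and along a further subsequence there are weakly null $v_n\in\Sigma$ with $\langle v_n,y_n\rangle\to\sigma$. Since $\|z+\rho v_n\|-\|z_n\|\to0$,
$$\langle z+\rho v_n,x+y_n\rangle\le\|z_n\|^2+o(1)=\langle z+w_n,x+y_n\rangle+o(1).$$
Expanding both sides gives $\liminf\langle w_n,y_n\rangle\ge\rho\sigma$. So $\|y_n/\sigma+G(w_n)\|\to2$, and uniform convexity yields $J^{-1}z_n-\sigma G(w_n)\to x$.

In the same way, $J^{-1}z_n'-\sigma'G(w_n)$ converges along a further subsequence for some $\sigma'>0$. Take $s=\sigma/\sigma'$. □

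**Theorem 4.1.** *Let $X$ be uniformly convex and uniformly smooth. Then (1)–(3) below are equivalent.*

*(1) Each system satisfying (2.3) has the approximate perturbation property.*

*(2) Each ball system with one constraint has the approximate perturbation property.*

*(3) $X$ has property (L).*

*Proof.* [(1) $\Longrightarrow$ (2)]. Ball systems satisfy (2.3).

[(2) $\Longrightarrow$ (3)]. By Proposition 4.1, $X^*$ has (L). By Lemma 4.1, so has $X$.

[(3) $\Longrightarrow$ (1)]. Let $D$ be bounded. For $x\in D$, let $x_0=P_K(x)$ and choose $\lambda(x)$ as in (2.2). By (2.3), there are $\delta>0$ and finitely many $y_j\in C$ and $s_j\in S$ such that the vectors $Ay_j-b-s_j$ are $\pm\delta$ times the coordinate vectors of $\mathbb R^m$. Testing (2.2) at the $y_j$ gives
$$\delta\|\lambda(x)\|_\infty\le\|x-x_0\|\max_j\|y_j-x_0\|.$$
So $\lambda$ is bounded on $D$. Put $u(x)=x-x_0$ and $v(x)=J^{-1}(Ju(x)+A^T\lambda(x))$. Then

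$$P_C\big(x+sv(x)-u(x)\big)=P_K(x)\qquad\forall s>0. \tag{4.3}$$

Suppose that the property fails for $D$ and some $\varepsilon>0$. Choose $x_n\in D$ inductively so that
$$\|P_K(x_n)-P_C(x_n+e)\|\ge\varepsilon\qquad\forall e\in\operatorname{span}\{u(x_j),v(x_j)\mid j<n\}.$$
Pass to a subsequence along which $\lambda(x_n)$ converges. By Lemma 4.2, $e_n:=sv(x_n)-u(x_n)$ converges along a further subsequence, for some $s>0$. For large $j<n$ in that subsequence, (4.3) and the uniform continuity of $P_C$ give
$$\|P_K(x_n)-P_C(x_n+e_j)\|=\|P_C(x_n+e_n)-P_C(x_n+e_j)\|<\varepsilon.$$
This contradicts the choice of $x_n$. □

*Example 4.1.* Let $1<p<\infty$, $p\ne2$ and $1/p+1/q=1$. The space $\ell_p$ has (L), since $\|x+y_n\|^p-\|x\|^p-\|y_n\|^p\to0$ for weakly null $(y_n)$. So the systems of Example 3.2 have the approximate perturbation property, although they have no perturbation space.

In $L_p[0,1]$, consider the unit ball with the single constraint $\int_0^1y=0$, so that $a=1\in L_q$. The Rademacher functions $w_n$ and the functions $w_n'=n^{1/q}\chi_{[0,1/n]}$ are weakly null unit vectors of $L_q$. We have $\|1+w_n\|^q=2^{q-1}$, whereas $\|1+w_n'\|^q\to2$. By Proposition 4.1, this system fails even the approximate perturbation property.

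Finally, closeness to a Hilbert norm does not restore the reduction. The space $\ell_2\oplus_p\ell_2$ is within Banach–Mazur distance $2^{|1/p-1/2|}$ of $\ell_2$, which tends to $1$ as $p\to2$. If $(e_n)$ is orthonormal and $n\ge2$, then $\|(e_1+e_n,0)\|=2^{1/2}$ and $\|(e_1,e_n)\|=2^{1/p}$. So (L) fails for every $p\ne2$ in $(1,\infty)$, and by Theorem 4.1 some ball system with one constraint fails the approximate perturbation property.
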